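# Macro-AUC with Few Positives per Label: The Minimax Value in the Extremely Imbalanced Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Macro-AUC gives a label with a handful of positives the same weight as a frequent one. However, the known dimension-free generalization bounds are vacuous for a label with fewer than $\Gamma^2$ positives, where $\Gamma$ is the radius-to-margin ratio. We determine what can be guaranteed in this regime. For data separable with a margin, $m_k<D=\lfloor\Gamma^2\rfloor$ positives for label $k$, and a growing number of negatives, the minimax Macro-AUC converges to exactly
$$1-\frac1{2K}\sum_{k=1}^K\Big(1-\frac1D\Big)^{m_k}.$$
Reaching this value can require exponentially many negatives. Yet about $m_k$ negatives already give the same advantage over chance, up to a logarithmic factor. In contrast, the pairwise, univariate and reweighted algorithms can all have Macro-AUC close to zero. Technically, we introduce a Gaussian walk that weakly learns large-margin halfspaces with a nearly optimal advantage from any number of examples.

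## 1 Introduction

In multi-label learning (MLC), an instance may carry several of $K$ labels, and many labels are rare. Macro-AUC averages the label-wise AUCs, so rare labels can dominate it.

Wu, Li and Yin (2023) analyzed three kernel algorithms for this measure: a pairwise one $\mathcal A^{pa}$, a univariate one $\mathcal A^{u_1}$, and a reweighted one $\mathcal A^{u_2}$. Their best bounds have order $\frac1K\sum_k\Gamma/\sqrt{m_k}$. Here $m_k$ is the size of the minority class of label $k$, and $\Gamma=\Lambda r$ is the product of the weight and feature norms.

They singled out the *extremely imbalanced case* $m_k=1$, in which these bounds stay vacuous as the sample size $n$ grows. They left undecided whether the problem or the analysis is responsible. Such labels do occur: their enron and corel5k benchmarks both contain one. We therefore ask:

> *What is the best Macro-AUC that can be guaranteed from one positive, or a few positives, per label?*

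Table 1 summarizes the answer. With one positive per label and $D\ge2$, the limiting value is $\frac12+\frac1{2D}$. The advantage over chance then grows linearly in the number of positives until it is of constant order. The three surrogate-based algorithms do not achieve this, and can be far worse than a random ranking.

**Table 1.** Worst-case expected AUC on a label with $m<D=\lfloor\Gamma^2\rfloor$ positives, where $\alpha=m/\Gamma^2$.

| Algorithm | Sample size | Worst-case AUC |
|---|---|---|
| $\mathcal A^{pa},\mathcal A^{u_1},\mathcal A^{u_2}$ | any $n$ | $\le m/(\Gamma^2-1)$ |
| $\mathcal A^{walk}$ (new) | any $n\ge3$ | $\ge\frac12+c\,\alpha/\log(e/\alpha)$ |
| $\mathcal A^{res}$ (new) | $n\to\infty$ | $\ge1-\frac12(1-1/D)^m-o(1)$ |
| any algorithm | any $n$ | $\le1-\frac12(1-1/D)^m$ |

Technically, uniform convergence fails in this regime, so we need other tools. For the exact value, we quantize the negatives and reduce ranking to a missing-mass problem on a graph. For finite samples, we turn the correlation between two Gaussian walks into a bounded predictor (see Appendix A).

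## 2 Preliminaries

**Notations.** We write $[K]=\{1,\dots,K\}$, $t_+=\max\{t,0\}$, and $[\![\cdot]\!]$ for an indicator. In bounds, $c$ and $C$ denote positive absolute constants.

### 2.1 Problem Setting

The sample $S$ consists of $n$ i.i.d. draws from a distribution $P$ on $\mathcal X\times\{\pm1\}^K$. For label $k$, let $P_k^\pm$ be the class-conditional distributions and $S_k^\pm$ the corresponding parts of $S$. Let $\Phi$ be a feature map into a separable Hilbert space $\mathbb H$.

**Assumption 1 (Separability with a margin).**

1. $\|\Phi(x)\|\le r$ for all $x$.
2. For each $k$ there is $w_k^*$ with $\|w_k^*\|\le\Lambda$ such that $f_k^*=\langle w_k^*,\Phi(\cdot)\rangle$ satisfies $f_k^*(x^+)-f_k^*(x^-)\ge1$ almost surely under $P_k^+\times P_k^-$.

Equivalently, the hypothesis class of Wu et al. contains a predictor with zero pairwise hinge risk. We identify $x$ with $\Phi(x)/r$, so that $\|x\|\le1$ and $\|w_k^*\|\le\Gamma:=\Lambda r$. We assume $\Gamma\ge1$ and put
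$$D=\lfloor\Gamma^2\rfloor,\qquad \Delta=\frac1{\Gamma^2}-\frac1{D+1}>0 .$$

### 2.2 Evaluation Measure

For independent $x^\pm\sim P_k^\pm$, let
$$\mathrm{AUC}_k(f_k)=\Pr[f_k(x^+)>f_k(x^-)]+\tfrac12\Pr[f_k(x^+)=f_k(x^-)].$$
If $f_k$ takes values in $\{0,1\}$, then
$$\mathrm{AUC}_k(f_k)=\tfrac12+\tfrac12\big(\mathbb Ef_k(x^+)-\mathbb Ef_k(x^-)\big).\tag{1}$$

### 2.3 Minimax Value

Fix counts $\mathbf m=(m_1,\dots,m_K)$ with $1\le m_k\le n/2$. In the notation of Wu et al., $m_k=n\tau_k$. For an algorithm $\mathcal A$ with output $\hat f$, define
$$\mathrm{MA}_n(\mathcal A,P;\mathbf m)=\frac1K\sum_{k=1}^K\mathbb E\big[\mathrm{AUC}_k(\hat f_k)\ \big|\ |S_k^+|=m_k\big],$$
$$V_n(\mathbf m)=\sup_{\mathcal A}\inf_P\mathrm{MA}_n(\mathcal A,P;\mathbf m).$$
The infimum is over all distributions on the unit ball of $\ell_2$ that satisfy Assumption 1. Algorithms know $\Gamma$, may be randomized, and may output any measurable score functions.

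Under the $k$-th conditioning, $S_k^+$ and $S_k^-$ are independent i.i.d. samples from $P_k^+$ and $P_k^-$. Our guarantees hold label by label, so they can also be averaged over the random counts.

## 3 Methods

All algorithms below treat the labels separately. We fix one label, with $m$ positives, and drop its index.

### 3.1 Surrogate Losses

Given a base loss $\ell$, Wu et al. consider
$$L_{pa}=\ell\big(f(x^+)-f(x^-)\big),\qquad L_{u_2}=\ell(f(x^+))+\ell(-f(x^-)),$$
$$L_{u_1}=\tfrac mn\,\ell(f(x^+))+\tfrac{n-m}n\,\ell(-f(x^-)).$$
Each of their algorithms minimizes, over $f=\langle w,\cdot\rangle$, the average of its loss on $S^+\times S^-$ plus $\lambda\|w\|^2$, where $\lambda>0$.

### 3.2 Learning Algorithms

**Residual matching, $\mathcal A^{res}$.**

1. Draw $j$ uniformly from $\{0,\dots,\lfloor\frac14\log_2(n-m)\rfloor\}$.
2. Compute an optimal $2^j$-means codebook for $S^-$, with centers in the convex hull of $S^-$. (Projecting centers onto the hull never increases the empirical distortion.)
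3. Let $c(x)$ be the center nearest to $x$, and let $\psi(x)=x-c(x)$.
4. With $\varepsilon=\Delta/2$, output
$$\hat f(x)=\big[\!\big[\ \|\psi(x)\|^2>1+\varepsilon\ \text{ or }\ \langle\psi(x),\psi(x_i)\rangle>\varepsilon\text{ for some }x_i\in S^+\big]\!\big].$$

**Gaussian walk, $\mathcal A^{walk}$.** Set
$$h=\max\Big\{1,\Big\lfloor\frac{\min\{m,\Gamma^2\}}2\Big\rfloor\Big\},\quad N=2h,\quad\beta=\frac h{\Gamma^2},\quad B=4\log\frac{2560\pi}\beta,\quad\omega=\frac\beta{32\pi B}.$$

*Step 1: two walks.* Consider inputs $q_1,\dots,q_N$ in the unit ball. Pad them to unit vectors $v_t=q_t+\sqrt{1-\|q_t\|^2}\,e_t$, where the $e_t$ are orthonormal and orthogonal to $\mathbb H$.

Let $u_0$ be a standard Gaussian vector in the span of $v_1,\dots,v_h$, and let $g_1,\dots,g_h$ be independent standard normals. For bits $a\in\{\pm1\}^N$, define
$$\delta_t=g_t-\langle u_{t-1},v_t\rangle,\qquad u_t=u_{t-1}+[\![a_t=1]\!]\,\delta_tv_t\qquad(t\le h).\tag{2}$$
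Thus a step with $a_t=1$ resamples the coordinate along $v_t$. Run a second walk on the indices $h+1,\dots,N$, with its own independent starting point and normals. Call the two endpoints $u(a)$ and $u'(a)$. With $d_H$ the Hamming distance, put
$$F(a)=\langle u(a),u'(a)\rangle,\qquad G(a)=\max_{a'}\{F(a')-B\,d_H(a,a')\}.$$

*Step 2: sequential predictions.* Signs $y_1,\dots,y_N$ are revealed in order. They drive the walks through the bits $A_t=y_t\operatorname{sgn}\delta_t$. Let $G_t(a_1,\dots,a_t)$ be the average of $G$ over the remaining bits. Define
$$\hat y_t=\frac{G_t(A_{<t},1)-G_t(A_{<t},-1)}B\,\operatorname{sgn}\delta_t\quad(t\le N),$$
$$\check y_t=\operatorname{sgn}\langle u_{t-1},v_t\rangle\quad(t\le h).$$
Both predictions depend only on the inputs, the Gaussians and $y_{<t}$. Both lie in $[-1,1]$, because $G$ is $B$-Lipschitz in $d_H$.

*Step 3: a score function.* Form $N-1$ differences $z=(x^+-x^-)/2$ from disjoint training pairs. Given a query $q$ and a position $t$, put $q_t=q$. Fill the other positions with $q_s=y_sz_s$, using these differences and independent uniform signs $y_s$.

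Let $H_1(q)$ be the mean of $\hat y_t$ over $t\in[N]$, the signs and the Gaussians. Let $H_2(q)$ be the corresponding mean of $\check y_t$ over $t\in[h]$. Put
$$H=\frac{H_1+\omega H_2}{1+\omega},\qquad\Psi(x,x')=\frac12\Big[H\Big(\frac{x-x'}2\Big)-H\Big(\frac{x'-x}2\Big)\Big].$$
Take an unused negative $x_0$, which exists when $n\ge3$. Draw $U$ uniformly from $[-1,1]$ and output $\hat f(x)=[\![\Psi(x,x_0)>U]\!]$.

## 4 Theoretical Results

All proofs are in Appendix B.

### 4.1 General Case

**Theorem 1 (Minimax advantage at every sample size).** *Let $n\ge3$ and $\alpha_k=\min\{1,m_k/\Gamma^2\}$. Then*
$$\frac12+\frac cK\sum_{k=1}^K\frac{\alpha_k}{\log(e/\alpha_k)}\ \le\ V_n(\mathbf m)\ \le\ \frac12+\frac1K\sum_{k=1}^K\alpha_k .$$
*The lower bound is attained by $\mathcal A^{walk}$. Its guarantee remains valid if the margin condition in Assumption 1 is weakened to*
$$\mathbb E\big(1-f_k^*(x^+)+f_k^*(x^-)\big)_+^2\le10^{-3}.$$

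**Remark.** The same proof applies to ordinary classification with margin $\gamma$, taking $z=yx$. From $m\le\gamma^{-2}$ examples it gives a randomized classifier with expected accuracy $\frac12+\Omega\big(m\gamma^2/\log\frac e{m\gamma^2}\big)$.

**Theorem 2 (The surrogate-based algorithms can be worse than chance).** *Let $\Gamma^2>2$ and $L=\lceil\Gamma^2\rceil-1$. Let $\ell$ be nonnegative, convex and nonincreasing, with $\ell'(0)<0$. For every $\epsilon\in(0,1)$ there is a $P$ satisfying Assumption 1 such that, for all $n$, all $\mathbf m$ and each $\mathcal A\in\{\mathcal A^{pa},\mathcal A^{u_1},\mathcal A^{u_2}\}$,*
$$\mathrm{MA}_n(\mathcal A,P;\mathbf m)\le\epsilon+1-\frac1K\sum_k\Big(1-\frac1L\Big)^{m_k}\le\epsilon+\frac1K\sum_k\frac{m_k}L .$$
*This holds even if $\lambda$ depends on the label and on the data.*

### 4.2 Extremely Imbalanced Case

Define
$$M_D(m)=Dp(1-p)^m,\qquad\text{where }p=\frac1{\max\{D,m+1\}} .$$
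For $m<D$ this equals $(1-1/D)^m$.

**Theorem 3 (Minimax value with many negatives).** *Let $\theta_k=1$ if $m_k<D$, and $\theta_k=1-1/D$ otherwise. Then*
$$1-\frac1{2K}\sum_kM_D(m_k)-\frac{C\max_km_k}{\Delta\sqrt{\log n}}\ \le\ V_n(\mathbf m)\ \le\ 1-\frac1{2K}\sum_k\theta_kM_D(m_k).$$
*The lower bound is attained by $\mathcal A^{res}$.*

**Corollary 1 (Exact limit).** *If $m_k<D$ for all $k$, then*
$$\lim_{n\to\infty}V_n(\mathbf m)=1-\frac1{2K}\sum_k\Big(1-\frac1D\Big)^{m_k}.$$
*In particular, with one positive per label and $\Lambda^2r^2\ge2$, the limit is $\frac12+\frac1{2\lfloor\Lambda^2r^2\rfloor}$.*

The remainder in Theorem 3 decays slowly. The next result shows that, for any fixed $a>0$, no algorithm can improve it to $\mathrm{poly}(\Gamma,\max_km_k,1/\Delta)\,n^{-a}$.

**Theorem 4 (Exponentially many negatives can be necessary).** *Let $K=1$, let $D$ be a sufficiently large integer, and choose $\Gamma$ with $\Gamma^{-2}=\frac1{D+1}+D^{-3}$. Then for all $2\le n\le e^D$,*
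$$V_n(1)\le\frac12+\frac1{2D}-\frac c{D^2}.$$

### 4.3 Comparison and Discussion

- **The problem vs. the analysis.** Learning from one positive is hard, since the optimal advantage is only $1/(2D)$. But even this advantage cannot be proved for the three algorithms of Wu et al., because by Theorem 2 they do not have it.
- **An example.** Take $\Gamma=10$ and ten positives per label. The limiting minimax Macro-AUC is about $0.548$, while the three algorithms can fall below $0.1$. The bound of Wu et al. on one minus Macro-AUC exceeds $12$ for the hinge loss.
- **Few vs. many negatives.** $\mathcal A^{walk}$ uses at most $\max\{m,2\}$ negatives. By Theorem 1, all further negatives improve the minimax advantage by at most a factor $O(\log(e/\alpha))$.
- **Limitations.** The new algorithms are statistical constructions. They are not computationally efficient, and their outputs are not linear in $\Phi$. We do not know whether the logarithm in Theorem 1 is needed. For $m_k\ge D$, Theorem 3 determines the limiting error only up to the factor $1-1/D$.

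### 4.4 Proof Sketch

*Theorem 1.* Each walk drifts about $h/\Gamma$ along $w^*$, unless it already predicts well. Hence $F$ has mean about $h^2/\Gamma^2$ under the true signs, and mean zero under random bits. Changing one bit is a rank-one perturbation of a Gaussian bilinear form, so $F$ is close to a Lipschitz function. The gap between the two means then yields an advantage of about $h/(B\Gamma^2)$ per prediction.

*Theorem 3.* At a random scale, doubling the codebook barely helps. The residual of a fresh negative is therefore almost orthogonal to any given vector. In contrast, the margin forbids $D+1$ almost orthogonal positive residuals of norm at most about one. Missing a positive is then no more likely than drawing an unseen symbol from a set of $D$ symbols.

## 5 Related Work

**Generalization.** Shao and Wu (2025) sharpened the bounds of Wu et al. (2023) through local fractional Rademacher complexity, with fast rates under spectral decay. For separable data, the classical leave-one-out argument gives error $O(\Gamma^2/m)$ (Vapnik and Chervonenkis, 1974). Without further assumptions, none of these bounds beats chance when $m\ll\Gamma^2$.

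**Weak learning.** Goldman, Kearns and Schapire (1995) and Helmbold and Warmuth (1995) studied how many examples are needed to beat chance for general concept classes. Under a margin $\gamma$, a random hyperplane has an edge of order $\gamma$ (Blum, 2006). Orienting it by a vote of $m$ examples suggests an advantage of order $\sqrt m\,\gamma^2$. The order of our bound at $m=1$ is therefore expected. To our knowledge, the near-linear growth in $m$ and the exact value are new.

**Extreme imbalance and anti-learning.** Owen (2007) and Glasserman and Li (2021) identified limits of particular linear classifiers as the majority class grows, for a fixed distribution. Kowalczyk and Chapelle (2005) showed that kernel methods can be worse than chance on simplex-like data. Theorem 2 adapts their idea to a prescribed margin.

**Techniques.** The conversion of a Lipschitz potential into sequential predictions is due to Cover (1965). Our walk is inspired by the discrepancy walks of Alweiss, Liu and Sawhney (2021) and Liu, Sah and Sawhney (2022). Lemma 2 is an energy-increment argument in the spirit of Frieze and Kannan (1999). Lemma 3 combines the minimum-degree greedy proof of the Caro–Wei bound with the extremal missing-mass problem studied by Berend and Kontorovich (2012).

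## 6 Conclusion

Labels with very few positives admit a nontrivial Macro-AUC guarantee. We determined it exactly in the limit of many negatives, and up to a logarithm at every sample size. The standard surrogate-based algorithms do not achieve it, with or without reweighting. Finding an efficient algorithm that does remains open.

## Appendix A. General Techniques

### A.1 A prediction inequality for the Gaussian walk

**Lemma 1.** *For all fixed inputs and signs, with expectations taken over the Gaussians,*
$$\mathbb E\sum_{t=1}^Ny_t\hat y_t\ge\frac2B\Big(\mathbb EF(A)-5Ne^{-B/4}\Big).$$

*Proof.* **Step 1: low-rank changes.** Fix the bits $a$. The endpoint $u(a)$ is a linear function of the standard Gaussian vector $\zeta=(u_0,g_1,\dots,g_h)$. By (2),
$$\|u_t\|^2-\|u_{t-1}\|^2=[\![a_t=1]\!]\big(g_t^2-\langle u_{t-1},v_t\rangle^2\big),\tag{3}$$
so this linear map has norm at most $1$.

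Flipping $a_t$ changes $u_t$ by $\pm\delta_tv_t$, which is a map of rank at most one in $\zeta$. Each later step $s$ multiplies the change by $I$ or by $I-v_sv_s^\top$. The same statements hold for the second walk, with an independent Gaussian vector $\zeta'$. Hence $F(a)=\zeta^\top T_a\zeta'$, where
$$\|T_a\|_{\rm op}\le1,\qquad\operatorname{rank}(T_{a'}-T_a)\le d_H(a,a').$$

**Step 2: the envelope has small mean.** The singular values $\sigma_i$ of $T_{a'}-T_a$ are at most $2$. Therefore
$$\mathbb Ee^{(F(a')-F(a))/4}=\prod_i(1-\sigma_i^2/16)^{-1/2}\le(4/3)^{d_H(a,a')/2}.$$
For fixed $a$ we have $\mathbb EF(a)=0$. Jensen's inequality then gives
$$\mathbb EG(a)\le4\log\sum_{a'}\big(\sqrt{4/3}\,e^{-B/4}\big)^{d_H(a,a')}=4N\log\big(1+\sqrt{4/3}\,e^{-B/4}\big)\le5Ne^{-B/4}.$$
The same bound holds for $\mathbb EG_0$, since $G_0$ is the average of $G(a)$ over all $a$.

**Step 3: telescoping.** We have $G_t(A_{\le t})-G_{t-1}(A_{<t})=\frac B2y_t\hat y_t$. Summing over $t$ and using $G\ge F$ gives $\sum_ty_t\hat y_t\ge\frac2B(F(A)-G_0)$. Taking expectations completes the proof. ∎

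### A.2 Quantization residuals

For a distribution on the unit ball of a separable Hilbert space, let $W(\mathcal C)=\mathbb E\min_{c\in\mathcal C}\|x-c\|^2$. Let $W_l^*$ be its infimum over $l$-point codebooks. We use Theorem 2.1 of Biau, Devroye and Lugosi (2008): an empirically optimal $l$-point codebook $\hat{\mathcal C}$ computed from $s$ i.i.d. points satisfies $\mathbb EW(\hat{\mathcal C})\le W_l^*+12l/\sqrt s$.

**Lemma 2.** *Let $\hat{\mathcal C}$ be the codebook of $\mathcal A^{res}$, and let $\eta=W(\hat{\mathcal C})-W^*_{2^{j+1}}$, computed under $P^-$. Then $\mathbb E\eta\le C/\log n$. Moreover, for any vectors $(v_c)_{c\in\hat{\mathcal C}}$ of norm at most one,*
$$\mathbb E_{x\sim P^-}|\langle\psi(x),v_{c(x)}\rangle|\le\sqrt\eta .$$

*Proof.* The nonnegative differences $W^*_{2^j}-W^*_{2^{j+1}}$ sum to at most $W_1^*\le1$. The index $j$ is uniform on more than $\frac14\log_2(n-m)$ values, and $2^j\le(n-m)^{1/4}$. Since $n-m\ge n/2$, the quoted theorem gives the first claim.

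Let $b$ be the expectation in the second claim. Replace each center $c$ by the two centers $c\pm bv_c$. The new codebook has distortion at most
$$\mathbb E\big[\|\psi(x)\|^2-2b|\langle\psi(x),v_{c(x)}\rangle|+b^2\big]=W(\hat{\mathcal C})-b^2 .$$
It has at most $2^{j+1}$ points, so $b^2\le\eta$. ∎

### A.3 Missing mass on a graph

**Lemma 3.** *Let $x,x_1,\dots,x_m$ be i.i.d. with law $Q$. Let $\mathcal U$ be a measurable set with a measurable, symmetric and reflexive adjacency relation. Suppose that $\mathcal U$ contains no $D+1$ pairwise nonadjacent points. Then*
$$\Pr[x\in\mathcal U\text{ and no }x_i\in\mathcal U\text{ is adjacent to }x]\le M_D(m).$$

*Proof.* Fix $\delta>0$ and set $\mathcal U_1=\mathcal U$. While $\mathcal U_j$ is nonempty, choose a point of it whose neighborhood $\mathcal N_j$ in $\mathcal U_j$ has $Q$-mass $p_j$ within $\delta$ of the infimum of such masses. Then set $\mathcal U_{j+1}=\mathcal U_j\setminus\mathcal N_j$.

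The chosen points are pairwise nonadjacent. Hence at most $D$ sets $\mathcal N_j$ are produced, and they partition $\mathcal U$. Every point of $\mathcal N_j$ has a neighborhood of mass at least $p_j-\delta$. The probability in question is thus at most
$$\sum_jp_j(1-p_j)^m+m\delta,\qquad\text{where }\sum_jp_j\le1 .$$

The function $\varphi(p)=p(1-p)^m$ is concave and increasing up to its maximizer $1/(m+1)$. So $\tilde\varphi(p)=\varphi(\min\{p,\frac1{m+1}\})$ is a concave nondecreasing majorant of $\varphi$. Jensen's inequality gives $\sum_j\varphi(p_j)\le D\tilde\varphi(1/D)=M_D(m)$. Finally, let $\delta\to0$. ∎

## Appendix B. Macro-AUC Maximization in MLC

### B.1 Proof of the upper bounds in Theorems 1 and 3

For each $k$, fix a probability vector $(p_{kj})_{j\in[D]}$. Take $KD+d$ orthonormal vectors, reserve $D$ of them for each label, and call the other $d$ the background. Define a distribution as follows.

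- With probability $\pi_k$, the instance carries label $k$ only. It then equals the $j$-th vector reserved for $k$ with probability $p_{kj}$.
- With the remaining probability, it carries no label and is uniform on the background.

The sum of the vectors reserved for $k$ has norm $\sqrt D\le\Gamma$ and serves as $w_k^*$. Now apply a uniformly random permutation of the $KD+d$ vectors, which preserves Assumption 1.

Condition on $|S_k^+|=m_k$. Consider the event that the test positive is absent from $S$ and the test negative is a background vector absent from $S$. Its probability is at least
$$\Big(1-\sum_l\pi_l\Big)\Big(1-\frac nd\Big)\sum_jp_{kj}(1-p_{kj})^{m_k}.$$
On this event the random permutation makes the two test points exchangeable given $S$. Any algorithm therefore earns exactly $\frac12$ there on average. Letting $d\to\infty$ and $\pi_l\to0$ gives
$$V_n(\mathbf m)\le1-\frac1{2K}\sum_k\sum_jp_{kj}(1-p_{kj})^{m_k}.$$
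(The prevalences $\pi_k=m_k/n$ give the same bound in the limit $n\to\infty$.)

For Theorem 1, take uniform vectors. The advantage on label $k$ is then at most $\min\{\frac12,\frac{m_k}{2D}\}\le\alpha_k$, since $2D\ge\Gamma^2$.

For Theorem 3, take the uniform vector when $m_k<D$. Otherwise set $D-1$ of the entries to $1/(m_k+1)$ and put the remaining mass on the last one. ∎

### B.2 Proof of the lower bound in Theorem 1

Let $z_1,\dots,z_N$ be i.i.d. copies of $z=(x^+-x^-)/2$. Run the walks on $q_t=y_tz_t$, with independent uniform signs $y_t$. Put
$$\rho_1=\frac1N\sum_{t\le N}\mathbb Ey_t\hat y_t,\qquad\rho_2=\frac1h\sum_{t\le h}\mathbb Ey_t\check y_t .$$
For $t\le h$, let $s_t=y_t\langle u_{t-1},v_t\rangle$, and let $p=\frac1h\sum_{t\le h}\Pr[s_t\le0]$. Then $\rho_2\ge1-2p$.

**Step 1: the drift.** The $t$-th increment of the first walk is $b_ty_tv_t$, where $b_t=(y_tg_t-s_t)_+$. The variable $y_tg_t$ is standard normal and independent of $s_t$. Hence
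$$\sum_{t\le h}\mathbb Eb_t\ge\frac{hp}{\sqrt{2\pi}} .$$
Summing (3) gives $\sum_{t\le h}[\![A_t=1]\!]s_t^2\le\|u_0\|^2+\sum_{t\le h}g_t^2$. We also have $b_t^2\le2[\![A_t=1]\!](g_t^2+s_t^2)$ and $\mathbb E\|u_0\|^2\le h$. Together these give $\sum_{t\le h}\mathbb Eb_t^2\le6h$.

Let $\xi_t=(1-2\langle w^*,z_t\rangle)_+$, so that $\mathbb E\xi_t^2\le10^{-3}$ under either hypothesis of the theorem. Note that $\langle w^*,y_tv_t\rangle=\langle w^*,z_t\rangle\ge(1-\xi_t)/2$ and $\mathbb Eu_0=0$. By the Cauchy–Schwarz inequality,
$$\mathbb E\langle w^*,u(A)\rangle\ge\frac h2\Big(\frac p{\sqrt{2\pi}}-\sqrt{0.006}\Big)\ge\frac h{2\sqrt{2\pi}}\Big(p-\frac14\Big).$$

**Step 2: the correlation.** The two endpoints are independent, and their padding coordinates are disjoint. Their components in $\mathbb H$ have a common mean $\bar u$. Thus
$$\mathbb EF(A)=\|\bar u\|^2\ge\frac{h^2}{8\pi\Gamma^2}\Big(p-\frac14\Big)_+^2\ge\frac{h\beta}{128\pi}(1-4\rho_2).$$
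The last inequality uses the tangent bound $(p-\frac14)_+^2\ge\frac1{16}+\frac12(p-\frac12)$ together with $p-\frac12\ge-\rho_2/2$.

Lemma 1 now yields
$$\rho_1\ge\frac1B\Big(\frac\beta{128\pi}(1-4\rho_2)-10e^{-B/4}\Big).$$
By the choice of $B$ and $\omega$, this says $\rho_1+\omega\rho_2\ge\omega/8$.

**Step 3: from signs to AUC.** By construction, $\rho_i=\mathbb E[yH_i(yz)]$ for a fresh difference $z$ and a uniform sign $y$. Since $\omega\le1$,
$$\mathbb E\Psi(x^+,x_0)=\frac{\rho_1+\omega\rho_2}{1+\omega}\ge\frac\omega{16}.$$
On the other hand, $\mathbb E\Psi(x^-,x_0)=0$. Indeed, $\Psi$ is antisymmetric, and $x^-,x_0$ are i.i.d. and independent of $\Psi$.

As $\mathbb E_U\hat f(x)=(1+\Psi(x,x_0))/2$, identity (1) gives $\mathbb E\,\mathrm{AUC}(\hat f)\ge\frac12+\frac\omega{64}$. Finally, $\alpha/4\le\beta\le1$ implies $\omega\ge c\,\alpha/\log(e/\alpha)$. Averaging over the labels completes the proof. ∎

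### B.3 Proof of Theorem 2

Define $b>0$ by $1-(L-1)b=L/\Gamma^2$. The $L\times L$ matrix with unit diagonal and off-diagonal entries $-b$ is positive definite. For each label $k$, take vectors $x_{k1},\dots,x_{kL}$ with this Gram matrix, using mutually orthogonal subspaces for different labels.

With probability $\epsilon/K$, an instance carries label $k$ only and is uniform on these $L$ vectors. With probability $1-\epsilon$, it is the origin and carries no label. The vector $w_k^*=\frac{\Gamma^2}L\sum_jx_{kj}$ has norm $\Gamma$. It scores positives $1$ and negatives $0$, so Assumption 1 holds.

Since $\ell$ is nonincreasing, the optimality condition of each algorithm gives
$$\hat w_k=\sum_{x_i\in S_k^+}a_ix_i-\sum_{x_i\in S_k^-}a_ix_i,\qquad a_i\ge0 .$$
Here $a_i$ is a positive combination of the negated subgradients of the loss terms that involve $x_i$.

Suppose that $a_i=0$ for every positive. For $\mathcal A^{pa}$ this forces $\hat w_k=0$. For the univariate algorithms it forces every positive to have score $0$. In both cases the loss terms involving positives are evaluated at $0$. Then $\ell'(0)<0$ gives $a_i>0$, a contradiction.

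A test positive absent from $S$ therefore has score $-b\sum_{x_i\in S_k^+}a_i<0$, and is ranked strictly below the origin. The test pair is of this type with probability at least $(1-\epsilon)(1-1/L)^{m_k}$, whatever the value of $\lambda$. ∎

### B.4 Proof of the lower bound in Theorem 3

Condition on the codebook. The training positives are independent of it.

**Negatives.** Since $\|x\|\le1$, we have $\|\psi(x)\|^2\le1+2|\langle\psi(x),c(x)\rangle|$. Also $\|c(x)\|\le1$ and $\|\psi(x_i)\|\le2$. Apply Lemma 2 with $v_c=c$, and then with $v_c=\psi(x_i)/2$ for each training positive $x_i$. Markov's inequality and a union bound give
$$\Pr[\hat f(x^-)=1]\le\frac{2(m+1)\sqrt\eta}\varepsilon .$$

**Positives.** Each center is a convex combination of negatives, so $\langle w^*,\psi(x^+)\rangle\ge1$ almost surely. Let
$$\mathcal U=\{x:\ \langle w^*,\psi(x)\rangle\ge1,\ \|\psi(x)\|^2\le1+\varepsilon\}.$$
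Call $x,x'\in\mathcal U$ adjacent if $\langle\psi(x),\psi(x')\rangle>\varepsilon$. This relation is reflexive, because $\|\psi(x)\|^2\ge\Gamma^{-2}>\varepsilon$ on $\mathcal U$.

If $x'_1,\dots,x'_{D+1}\in\mathcal U$ were pairwise nonadjacent, we would have
$$(D+1)^2\le\Gamma^2\Big\|\sum_i\psi(x'_i)\Big\|^2\le\Gamma^2\big((D+1)+(D+1)^2\varepsilon\big).$$
This means $\Delta\le\varepsilon$, which is false.

Almost surely, a test positive with score $0$ lies in $\mathcal U$ and is adjacent to no training positive. Lemma 3 therefore gives $\Pr[\hat f(x^+)=0]\le M_D(m)$.

**Conclusion.** By (1),
$$\mathbb E\,\mathrm{AUC}(\hat f)\ge1-\frac12M_D(m)-\frac{(m+1)\,\mathbb E\sqrt\eta}\varepsilon .$$
Lemma 2 and Jensen's inequality give $\mathbb E\sqrt\eta\le C/\sqrt{\log n}$. Averaging over the labels proves the theorem, and Corollary 1 follows by letting $n\to\infty$. ∎

### B.5 Proof of Theorem 4

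For $D\ge2$, the chosen $\Gamma$ satisfies $\lfloor\Gamma^2\rfloor=D$ and $\Delta=D^{-3}$.

Let $d=D^5$, and let $\mu$ be the uniform distribution on the unit sphere of $\mathbb R^d$. Let $T$ be the inner product of two independent points from $\mu$. We use two standard facts: $\Pr[T>t]\le e^{-dt^2/2}$ for $t\ge0$ (Ball, 1997), and $\sqrt d\,T$ converges in law to a standard normal.

Let $\nu$ be the law of $T$ conditioned on $|T|\le D^{-9/4}$. This conditioning removes mass at most $2e^{-\sqrt D/2}$.

**A family of distributions.** For $|t|\le D^{-9/4}$, let $L(t)=D+1$ if $t\ge5D^{-5/2}$, and $L(t)=D$ otherwise. Take $L(t)$ unit vectors with all pairwise inner products equal to $t$, and rotate them uniformly at random. Let $v$ be their normalized sum, and let $\vartheta=2D^{-2}$.

Let $P^+$ be uniform on these vectors, and let $P^-$ be $\mu$ conditioned on $\langle v,x\rangle\le\vartheta$. For large $D$, and for both values of $L(t)$,
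$$\langle v,x^+\rangle^2=\frac{1+(L(t)-1)t}{L(t)}\ \ge\ \Big(\frac1\Gamma+\vartheta\Big)^2,$$
because the right side is $\frac1{D+1}+(4+o(1))D^{-5/2}$. Hence Assumption 1 holds with $w^*=\Gamma v$.

**The prior.** Draw $t$ with density $\frac1Z\cdot\frac{L(t)}{L(t)-1}$ relative to $\nu$. With $\kappa_D=\nu(L=D+1)$, the normalizing constant is
$$Z=\frac D{D-1}\Big(1-\frac{\kappa_D}{D^2}\Big),\qquad\text{and}\qquad\kappa_D\to\Pr[\mathcal N(0,1)\ge5]>0 .$$
The test positive differs from the single training positive with probability $1/Z$. Conditionally on this event, $t$ has law $\nu$. By rotation invariance, the two positives are then within total variation $2e^{-\sqrt D/2}$ of two independent points from $\mu$.

Moreover, $P^-$ is within total variation $e^{-d\vartheta^2/2}=e^{-2D}$ of $\mu$. So all $n$ negatives, including the test negative, can be replaced by independent points from $\mu$ at a further cost of $ne^{-2D}\le e^{-D}$.

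After both replacements the two test points are exchangeable given the sample. Any algorithm thus earns at most $\frac12+o(D^{-2})$ on this event. Therefore
$$V_n(1)\le1-\frac1{2Z}+o(D^{-2})\le\frac12+\frac1{2D}-\frac c{D^2}.\qquad∎$$
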